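\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{claim}{Claim}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}
\sloppy

\title{On the spectra of overlapping quantum marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral quantum marginal problem asks which eigenvalues the reduced states of a multipartite system can have at the same time. If the subsystems are pairwise nested or disjoint, the answer is a convex polytope. No comparable description has been found for subsystems that overlap.

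We show that none exists for any family of subsystems that contains the single parties, the total system and two overlapping sets. Up to an affine map, every compact semialgebraic set is the intersection of the set of compatible spectra with a parallelepiped. Deciding compatibility is complete for the existential theory of the reals, and it is NP-hard at inverse polynomial precision. Three parties suffice for this, and the overlap can be one qubit. If the prescribed spectra may be tensored with a flat spectrum of arbitrary length on the overlap, the problem is undecidable, even with a promised gap. We also prove that the tetrahedral Horn problem, with spectra given by rational characteristic polynomials, is complete for the existential theory of the reals.
\end{abstract}

\section{Introduction}
Many quantities in quantum information theory depend only on the eigenvalues of a reduced state. The von Neumann entropy is one example. The smooth min-entropy is another, and its values for all error parameters determine the spectrum. A task with several parties involves several reduced states of one global state. It is therefore a basic question which of their spectra can occur together.

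To be specific, fix a family of subsystems and prescribe a list of eigenvalues for each of them. Is there a state whose marginals have these eigenvalues? For the single parties and the total system, the solutions form a convex polytope, whose inequalities were determined by Klyachko \cite{Kly04}; see also \cite{DH05,CHM07}. This contains Horn's problem on the eigenvalues of a sum of two Hermitian matrices. Membership in the polytope is in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{BCMW17} and can be tested efficiently at inverse polynomial precision \cite{BFG18}. These facts extend to families whose members are pairwise nested or disjoint.

Drescher and Fawzi \cite{DF13} met the same condition when smoothing the min-entropies of several marginals at once. They closed their paper by pointing to the marginal problem as a second question in which overlaps appear to block progress. Their smoothing conjecture has since been refuted by Collins \cite{Col26}. For the spectra of overlapping marginals, the known results are asymptotic criteria. Christandl, \c{S}ahino\u{g}lu and Walter \cite{CSW18} characterized the tripartite case by the decay of recoupling coefficients of the symmetric group. Huber and Wyderka \cite{HW22} gave a hierarchy of semidefinite programs. Alekseev, Christandl and Fraser \cite{ACF25} found an infinite sequence of inequalities for the overlapping analogue of Horn's problem, which they call the tetrahedral Horn problem. These works leave open how complicated the set of solutions is.

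The aim of this paper is to answer that question. Among the families that contain the single parties and the total system, we show that the non-overlap condition of \cite{DF13} is the exact boundary of Klyachko's theory. As soon as it fails, the compatible spectra can take any compact semialgebraic shape. Recognizing them is then as hard as solving real polynomial equations, and a dimension-free form of the question is undecidable. This hardness has a different origin from the QMA-completeness of local consistency \cite{Liu06}, where the number of parties grows and the global state is exponentially larger than the input. Here there are three parties and the state has polynomial size.

Several ideas in the proofs are borrowed. Sums of matrices were embedded into marginal problems through block diagonal states in \cite{Kly04,CSW18}. Doing arithmetic with vectors of fixed length follows the universality theorems for linkages \cite{KM02,Sch13}. Linear relations among projectors are a known source of undecidability \cite{Fri21}, and our undecidability results rest on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. The new step is to show that two overlapping marginals can enforce any system of such relations through eigenvalues alone.

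\section{Preliminary work}

\subsection{Basic notation}
All Hilbert spaces are complex and finite dimensional. A subsystem $S$ is a non-empty set of parties, $d_S$ is its dimension, and $\rho_S$ is the marginal of a density operator $\rho$ on it. We use the same subscript for partial traces of other operators. The spectrum $\spec X$ of a Hermitian matrix is the list of its eigenvalues, with multiplicity and in increasing order. Projectors are always orthogonal.

\subsection{Distance measures}
We write $\|\cdot\|_1$ for the trace norm of a matrix and for the $\ell^1$-norm of a list, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. On $n\times n$ matrices we also use
\[
\tau(X):=\tfrac1n\tr X,\qquad \|X\|_\tau:=\tfrac{1}{\sqrt n}\|X\|_2 .
\]
Lidskii's inequality and the monotonicity of the trace norm give, for Hermitian $X$ and $Y$,
\begin{equation}
\|\spec X_S-\spec Y_S\|_1\le\|X-Y\|_1 .
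\label{eq:lidskii}
\end{equation}
Two projectors of equal rank satisfy
\begin{equation}
\|P-Q\|_2^2=2\tr P(\1-Q).
\label{eq:proj}
\end{equation}
We need the following stable form of Ky Fan's maximum principle.

\begin{lemma}
\label{lem:kyfan}
Suppose that the $r$ largest eigenvalues of a Hermitian matrix $W$ exceed all others by at least $2$, and let $\Pi'$ be their spectral projector. Every projector $\Pi$ of rank $r$ satisfies
\[
\tr W(\Pi'-\Pi)\ge\|\Pi'-\Pi\|_2^2 .
\]
\end{lemma}
\begin{proof}
Adding a multiple of $\1$ to $W$ changes nothing, so assume $W\Pi'\ge2\Pi'$ and $W(\1-\Pi')\le0$. The left side equals
\[
\tr W\Pi'(\1-\Pi)-\tr W(\1-\Pi')\Pi\ge2\tr\Pi'(\1-\Pi).
\]
Now apply \eqref{eq:proj}.
\end{proof}

\subsection{Compatible spectra}
Let $\cK$ be a family of subsystems of $m$ parties. We call it \emph{complete} if it contains each single party and the total system. Two subsystems \emph{overlap} if they are neither nested nor disjoint, and $\cK$ is \emph{overlapping} if two of its members do.

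A \emph{profile} $\lambda=(\lambda_S)_{S\in\cK}$ consists of a dimension for each party and, for each $S\in\cK$, an increasingly ordered probability vector $\lambda_S$ of length $d_S$. It is \emph{$\ve$-compatible} if some state $\rho$ satisfies
\[
\|\spec\rho_S-\lambda_S\|_1\le\ve\qquad\forall S\in\cK,
\]
and \emph{compatible} if this holds with $\ve=0$.

In computational statements $\cK$ is fixed. The spectra are written out in full, so the input is at least as long as the dimensions. Their entries are rational, except in Theorem \ref{thm:horn}. The class $\ER\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existence of a real solution of a system of polynomial equations with rational coefficients.

The non-overlapping case follows from known results. We record it for comparison.

\begin{proposition}[Non-overlapping subsystems]
\label{prop:tree}
Let $\cK$ be complete and not overlapping. In all dimensions, the compatible profiles form a convex polytope. Compatibility is in $\mathrm{NP}\cap\mathrm{coNP}$. A randomized algorithm separates compatible profiles from those that are not $\ve$-compatible in time polynomial in the input length and $1/\ve$.
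\end{proposition}
\begin{proof}
Ordered by inclusion, $\cK$ is a tree in which the children of a node partition it. For one node and its children, the three statements are proved in \cite{Kly04}, \cite{BCMW17} and \cite{BFG18}. Suppose that each internal node $S$ has a state $\sigma_S$ that matches $\lambda$ within $\ve$ on $S$ and on its children. Start from the state of the root and go down the tree. At $S$, apply a unitary on $S$ that aligns the ordered eigenbasis of the current marginal with that of $\sigma_S$. This changes only the spectra of nodes below $S$. By \eqref{eq:lidskii} the error grows by at most $2\ve$ per level, so $\lambda$ is $2m\ve$-compatible. Hence the nodes can be tested separately.
\end{proof}

\section{Main results}
A single overlap changes the picture completely.

\begin{theorem}[Overlapping subsystems]
\label{thm:main}
Let $\cK$ be complete and overlapping.
\begin{enumerate}[i)]
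\item For every closed semialgebraic set $Z\subset[0,1]^\ell$ there are dimensions and an injective affine map $L$ from $[0,1]^\ell$ to the profiles in these dimensions such that
\[
L(z)\text{ is compatible}\iff z\in Z .
\]
\item Deciding compatibility is $\ER$-complete.
\item For some constant $\kappa$, it is NP-hard to separate compatible profiles from those that are not $d^{-\kappa}$-compatible. Here $d$ is the total dimension.
\end{enumerate}
All three statements hold when only three parties have dimension larger than one, and one of them is a qubit.
\end{theorem}

Thus a complete family has a convex set of compatible profiles in all dimensions if and only if it is non-overlapping. In the overlapping case, incompatibility has no efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.

One might hope that the problem simplifies in large dimension. For a party $B$, let $\lambda^{(k)}$ be obtained from $\lambda$ as follows: multiply $d_B$ by $k$ and, in every $\lambda_S$ with $B\in S$, replace each entry $x$ by $k$ copies of $x/k$. This is what happens to the spectra when a maximally mixed state is appended to $B$. A state with profile $\lambda^{(k)}$ need not have this product form.

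\begin{theorem}[Unbounded overlap]
\label{thm:undecidable}
Let $\cK$ be complete and let the party $B$ lie in two overlapping members of $\cK$. There is no algorithm that, given a profile $\lambda$ and a rational $\ve>0$,
\begin{itemize}
\item accepts if $\lambda^{(k)}$ is compatible for some $k$, and
\item rejects if $\lambda^{(k)}$ is $\ve$-compatible for no $k$.
\end{itemize}
\end{theorem}

The proofs of these two theorems use large systems on both sides of the overlap. Our last result makes these systems qubits. It goes through the \emph{tetrahedral Horn problem} \cite{CSW18,ACF25}, which asks for Hermitian matrices $H_1,H_2,H_3$ such that
\begin{equation}
H_1,\ H_2,\ H_3,\ H_1-H_2,\ H_1-H_3,\ H_2-H_3
\label{eq:six}
\end{equation}
have prescribed spectra.

\begin{theorem}[Tetrahedral Horn problem]
\label{thm:horn}
Let spectra be specified by characteristic polynomials with rational coefficients. Then the tetrahedral Horn problem is $\ER$-complete. It is undecidable whether an instance becomes solvable when all multiplicities are multiplied by some integer $k\ge1$.

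With the same input format, let $\cK$ be a complete family on three parties that contains $AB$ and $BC$, and let $d_A=d_C=2$. Then compatibility is $\ER$-complete, and it is undecidable whether some $\lambda^{(k)}$ is compatible.
\end{theorem}

For Horn's original problem, multiplying the multiplicities has no effect on solvability; see \cite{BCDLT10}.

It suffices to prove Theorems \ref{thm:main} and \ref{thm:undecidable} for three parties, in the following sense. Given overlapping $S,T\in\cK$, choose parties $A\in S\setminus T$, $B\in S\cap T$ and $C\in T\setminus S$, and give all others dimension one. Each member of $\cK$ then reduces to a subset of $ABC$, and every member of
\[
\cK_0:=\{A,B,C,AB,BC,ABC\}
\]
arises in this way. Our profiles will specify all seven subsystems of $ABC$. The states we construct match all seven spectra, whereas the converse arguments use only those in $\cK_0$.

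\section{Encoding matrices in spectra}

\subsection{Arrays}
An \emph{array problem} asks for Hermitian $n\times n$ matrices $X_{ac}$, with $1\le a\le p$ and $1\le c\le q$. It prescribes the spectra of the entries $X_{ac}$, of the row sums $\sum_cX_{ac}$, of the column sums $\sum_aX_{ac}$ and of the total sum. We only consider data whose traces are consistent with these sums. Subtracting scalars from the entries and rescaling gives an equivalent problem that is \emph{normalized}: every prescribed spectrum sums to zero, those of the entries lie in $[-\frac1{pq},\frac1{pq}]$, and the others lie in $[-1,1]$.

Put $s_{ac}:=4(qa+c)$ and $s:=\sum_{a,c}s_{ac}$. The numbers $s_{ac}$ are distinct consecutive multiples of $4$. A solution of a normalized problem defines the positive operator
\begin{equation}
W=\sum_{a,c}\proj{a}_A\otimes(s_{ac}\1+X_{ac})_B\otimes\proj{c}_C
\label{eq:block}
\end{equation}
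of trace $ns$. The blocks of $W_{AB}$ are the row sums shifted by $\sum_cs_{ac}$, and those of $W_{BC}$ are the column sums shifted by $\sum_as_{ac}$. The operator $W_B$ is the total sum shifted by $s$. Finally, $W_{AC}$ is diagonal with entries $ns_{ac}$, which also fixes $W_A$ and $W_C$.

These rules express all seven spectra of $W/(ns)$ through the prescribed data. They define a profile $\lambda$ whether or not the array problem has a solution. The next lemma shows that $\lambda$ forces the block form \eqref{eq:block}. Here and below, the exponent in $M^{O(1)}$ is an absolute constant. In particular it does not depend on $n$.

\begin{lemma}
\label{lem:array}
Let $\lambda$ come from a normalized array problem, let $M=2pq$ and $0\le\ve\le1$. If $\lambda$ is $\ve$-compatible on $\cK_0$, there is an array whose entries have exactly the prescribed spectra, and whose row sums, column sums and total sum have spectra within $\ell^1$-distance $nM^{O(1)}\sqrt\ve$ of the prescribed ones.
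\end{lemma}
\begin{proof}
Take a state that witnesses $\ve$-compatibility and replace its eigenvalues by $\lambda_{ABC}$, keeping the eigenvectors. By \eqref{eq:lidskii} the new state $\rho$ matches $\lambda$ within $2\ve$ on $\cK_0$. Set $W=ns\rho$.

The spectrum of $W$ consists of clusters of $n$ eigenvalues. The cluster $(a,c)$ lies in $[s_{ac}-1,s_{ac}+1]$ and has sum $ns_{ac}$. Let $\Pi'_{ac}$ be its spectral projector. Choose eigenbases $\{|a\rangle\}$ of $W_A$ and $\{|c\rangle\}$ of $W_C$ in increasing order, and put $\Pi_{ac}=\proj a\otimes\1\otimes\proj c$. We compare
\[
G'=\sum_{a,c}s_{ac}\Pi'_{ac}\quad\text{and}\quad G=\sum_{a,c}s_{ac}\Pi_{ac}.
\]
On the one hand, $\tr WG'=n\sum_{a,c}s_{ac}^2$. On the other hand, $G$ is the sum of an operator on $A$ and an operator on $C$, so
\[
\tr WG=\sum_a4qa\,(\spec W_A)_a+\sum_c4c\,(\spec W_C)_c .
\]
The prescribed values of these eigenvalues are $n\sum_cs_{ac}$ and $n\sum_as_{ac}$. Inserting them gives $n\sum_{a,c}s_{ac}^2$ again. Therefore
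\begin{equation}
\tr W(G'-G)\le nM^{O(1)}\ve .
\label{eq:deficit}
\end{equation}

Let $\Pi_{\ge t}$ be the sum of the $\Pi_{ac}$ with $s_{ac}\ge t$, and define $\Pi'_{\ge t}$ likewise. Then $G'-G=4\sum_t(\Pi'_{\ge t}-\Pi_{\ge t})$, where $t$ runs through the values $s_{ac}$. Lemma \ref{lem:kyfan} applies to each term, so \eqref{eq:deficit} bounds $\sum_t\|\Pi'_{\ge t}-\Pi_{\ge t}\|_2^2$. Taking differences of consecutive terms yields
\[
\|\Pi'_{ac}-\Pi_{ac}\|_2\le M^{O(1)}\sqrt{n\ve}.
\]
Hence $V=\sum_{a,c}\Pi_{ac}\Pi'_{ac}$ satisfies $\|V-\1\|_2\le M^{O(1)}\sqrt{n\ve}$. Since $\Pi_{ac}$ and $\Pi'_{ac}$ have equal rank, there is a polar decomposition $V=U|V|$ in which $U$ is unitary and $U\Pi'_{ac}U^\dagger=\Pi_{ac}$ for all $a,c$. A unitary polar factor is a closest unitary to $V$, so $\|U-\1\|_2\le2\|V-\1\|_2$. It follows that
\begin{equation}
\begin{split}
\|UWU^\dagger-W\|_1&\le2\|W\|_2\|U-\1\|_2\\
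&\le nM^{O(1)}\sqrt\ve .
\end{split}
\label{eq:rotate}
\end{equation}

The operator $UWU^\dagger$ has the form \eqref{eq:block}, with entries that have the prescribed spectra. Its row sums have operator norm at most $1$, and the shifts $\sum_cs_{ac}$ are at least $4$ apart. The ordered spectrum of its marginal on $AB$ therefore splits into one segment per row, in the same way as the prescribed spectrum does. By \eqref{eq:lidskii} and \eqref{eq:rotate}, each row sum has the claimed accuracy. The marginals on $BC$ and $B$ give the same conclusion for the columns and the total.
\end{proof}

\subsection{Linear relations among projectors}
A \emph{projector system} consists of a dimension $n$, ranks $r_j\in\{0,\dots,n\}$ and real coefficients $\gamma_{ij}$. A \emph{solution} is a tuple of projectors $P_j$ of rank $r_j$ on $\CC^n$ such that each $\sum_j\gamma_{ij}P_j$ is a scalar. This scalar must be $\mu_i:=\sum_j\gamma_{ij}r_j/n$. For a \emph{$\delta$-solution} we keep the ranks and require only
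\[
\Big\|\sum_j\gamma_{ij}P_j-\mu_i\1\Big\|_\tau\le\delta\qquad\forall i .
\]
The system has \emph{size} at most $M$, for an integer $M\ge2$, if the number of projectors, the number of equations and all $|\gamma_{ij}|$ are at most $M$.

A projector may occur in many equations, but an entry of an array lies in only one row and one column. We use the rows to make copies. A projector is an extreme point of $\{X:0\le X\le\1\}$, so an average of projectors is a projector only if they all agree.

\begin{lemma}
\label{lem:system}
To every projector system of size at most $M$ one can assign a profile $\lambda$ on the seven subsystems of $ABC$, with $d_B=n$ and $d_A=d_C\le4M$, such that the following holds.
\begin{enumerate}[i)]
\item If the system has a solution, $\lambda$ is compatible.
\item If $\lambda$ is $\ve$-compatible on $\cK_0$, where $0\le\ve\le1$, the system has an $M^{O(1)}\ve^{1/4}$-solution.
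\item Multiplying $n$ and all ranks by $k$ turns $\lambda$ into $\lambda^{(k)}$.
\item If each $\gamma_{ij}$ is confined to one of $[0,M]$ and $[-M,0]$, then $\lambda$ is an affine function of the coefficients. For rational coefficients, $\lambda$ is rational and computable in time polynomial in $n$, $M$ and their length.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $j$ add a projector $\bar P_j$ of rank $n-r_j$ and the equation $P_j+\bar P_j=\1$. Replace each term $\gamma P_j$ with $\gamma<0$ by $|\gamma|\bar P_j$. A $\delta$-solution of the new system gives an $M^{O(1)}\delta$-solution of the old one, and solutions of the old one extend. We may thus assume $\gamma_{ij}\ge0$ and $w_j:=\sum_i\gamma_{ij}\ge1$.

Form an array with a row $j$ and a column $j'$ for each projector, and a column $i$ and a row $i'$ for each equation. Given a solution, fill it with
\begin{equation}
X_{ji}=X_{i'j'}=\gamma_{ij}P_j,\qquad X_{jj'}=w_j(\1-P_j),
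\label{eq:fill}
\end{equation}
and with zeros elsewhere. Row $j$ and column $j'$ sum to $w_j\1$. Column $i$ and row $i'$ sum to $\mu_i\1$. The spectra of all entries and sums depend only on the data of the system, and they define our array problem. Normalize it with a rational factor $M^{-O(1)}$ that depends only on $M$, and let $\lambda$ be the resulting profile. Properties i), iii) and iv) follow from \eqref{eq:block} and \eqref{eq:fill}.

For ii), apply Lemma \ref{lem:array} and undo the normalization. The entries have exact spectra. Hence $X_{ji}=\gamma_{ij}P_{ji}$ and $X_{jj'}=w_j(\1-P_j)$ for certain projectors $P_{ji}$ and $P_j$ of rank $r_j$. Each row or column sum differs from its prescribed scalar by at most $n\eta$ in trace norm, where $\eta=M^{O(1)}\sqrt\ve$. For row $j$ this reads
\[
\Big\|\sum_i\gamma_{ij}P_{ji}-w_jP_j\Big\|_1\le n\eta .
\]
Multiply by $\1-P_j$ and take the trace. By \eqref{eq:proj},
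\[
\sum_i\gamma_{ij}\|P_{ji}-P_j\|_\tau^2\le2\eta,
\]
and so $\gamma_{ij}\|P_{ji}-P_j\|_\tau\le\sqrt{2M\eta}$. For column $i$, the matrix $\sum_j\gamma_{ij}P_{ji}-\mu_i\1$ has trace norm at most $n\eta$ and operator norm $M^{O(1)}$. Its $\tau$-norm is therefore at most $M^{O(1)}\sqrt\eta$. Replacing each $P_{ji}$ by $P_j$ proves ii).
\end{proof}

In the states given by \eqref{eq:block} and \eqref{eq:fill}, all marginals commute with each other and with the state. They belong to the class for which simultaneous smoothing is possible \cite{DF13}. The obstruction studied here is thus different from the one in \cite{Col26}.

\section{Qubit overlap}
We now take $n=2$ and all ranks equal to one. Write $P_j=\frac12(\1+u_j\cdot\sigma)$, where $u_j\in\RR^3$ is a unit vector and $\sigma$ is the vector of Pauli matrices. Then
\[
\Big\|\sum_j\gamma_{ij}P_j-\mu_i\1\Big\|_\tau=\frac12\Big|\sum_j\gamma_{ij}u_j\Big| .
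\]
A projector system is therefore a system of homogeneous linear equations in unit vectors. Such systems can do arithmetic.

\begin{lemma}
\label{lem:arithmetic}
Consider real variables $x$, each with a bound $|x|\le R_x$, and equations of the forms $x=\alpha$, $x+y=z$ and $xy=z$. There is a system of homogeneous linear equations in unit vectors of $\RR^3$ that is solvable if and only if the given system is. Each constant $\alpha$ enters only through one coefficient, which equals $-\alpha$. For rational data the construction takes polynomial time.
\end{lemma}
\begin{proof}
By a \emph{term} we mean a linear combination of the unknown unit vectors with given coefficients. We may add new unknowns, and this lets us express the following.
\begin{itemize}
\item An arbitrary vector of length at most $R$ is the term $\frac R2(u+u')$ with new $u,u'$.
\item A term $v$ has length $R$ if and only if $v-Ru=0$ for a new $u$.
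\item To impose $|v|=|v'|$, choose $R$ larger than the sum of the absolute values of all coefficients in $v$ and $v'$. Add a vector $y$ of length at most $R$ and require $|y\pm v|=|y\pm v'|=R$. The parallelogram law gives $|v|=|v'|$. Conversely, if $|v|=|v'|$, a suitable $y$ orthogonal to $v$ and $v'$ exists in $\RR^3$.
\item The condition $v\perp v'$ is $|v+v'|=|v-v'|$.
\end{itemize}
Introduce pairwise orthogonal unit vectors $e_1,e_2,e_3$. For each variable $x$ add vectors $v_x,v'_x$ of length at most $R_x$ with
\[
v_x\perp e_2,e_3,\qquad v'_x\perp e_1,e_3,\qquad v_x-v'_x\perp e_1+e_2 .
\]
These conditions say exactly that $v_x=xe_1$ and $v'_x=xe_2$ for some $|x|\le R_x$. The three kinds of equations become
\begin{gather*}
v_x-\alpha e_1=0,\qquad v_x+v_y-v_z=0,\\
v_x+e_2\perp v_y-v'_z .
\end{gather*}
The last condition is correct because the inner product of its two sides is $xy-z$.
\end{proof}

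\begin{proof}[Proof of Theorem \ref{thm:main}]
i) A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities \cite[Theorem 2.7.2]{BCR98}. Write $Z=\bigcup_i\{z:f_{ij}(z)\ge0\ \forall j\}$. A point $z\in[0,1]^\ell$ lies in $Z$ if and only if
\[
\prod_i\sum_j\big(f_{ij}(z)-t_{ij}^2\big)^2=0
\]
has a real solution $t$. Such a solution can be chosen within a bound that does not depend on $z$. Introduce a variable for each intermediate result in the evaluation of the left side. This gives a system as in Lemma \ref{lem:arithmetic}, with bounds independent of $z$, in which $z_1,\dots,z_\ell$ occur only as constants.

Let $L(z)$ be the profile assigned to it by Lemmas \ref{lem:arithmetic} and \ref{lem:system}. By Lemma \ref{lem:system}, with $\ve=0$ in part ii), $L(z)$ is compatible exactly when $z\in Z$. The map $L$ is affine by part iv). It is injective because each $z_i$ is a fixed multiple of the difference between the two eigenvalues in one cluster of $\lambda_{ABC}$.

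ii) The problem lies in $\ER$: take the real and imaginary parts of the entries of a Hermitian matrix $\rho$ as variables, and equate the characteristic polynomials of its marginals to the prescribed ones. These polynomials have arithmetic circuits of polynomial size.

For hardness we use \cite{AAM22}. It is $\ER$-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$. The range condition can be written as $x=\frac54+x'$ with $|x'|\le\frac34$. Lemmas \ref{lem:arithmetic} and \ref{lem:system} now give a polynomial time reduction.

iii) Given Boolean variables and a list of triples, it is NP-hard to decide whether some assignment makes exactly one variable true in every triple \cite{Sch78}. Take unit vectors $e_1,e_2,e_3$ and one unit vector $u_j$ per variable. Require that $e_1,e_2,e_3$ be pairwise orthogonal and that $u_j\perp e_2,e_3$. This time we express the orthogonality of unit vectors $u,u'$ by $3u+4u'-5u''=0$, with a new unit vector $u''$. For each triple $\{i,j,l\}$ require
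\[
u_i+u_j+u_l+e_1=0 .
\]
A valid assignment gives a solution, with $u_j=e_1$ for true and $u_j=-e_1$ for false.

In a $\delta$-solution, the inner products that should vanish are $O(\delta)$. Each $u_j$ is then within $O(\delta)$ of $e_1$ or $-e_1$. If $\delta$ is below an absolute constant $\delta_0$, these signs satisfy the equation of every triple exactly, so they form a valid assignment. The size of the system is at most the total dimension $d$ of its profile. By Lemma \ref{lem:system}, ii), there is a constant $\kappa$ such that $d^{-\kappa}$-compatibility yields a $\delta$-solution with $\delta<\delta_0$.
\end{proof}

In part i), only $\lambda_{ABC}$ depends on $z$. The arbitrary set $Z$ thus already appears among the global spectra that are compatible with fixed spectra of all proper marginals.

\section{Large overlap}

\subsection{Unbounded dimension}
A nonlocal game has two finite question sets, a rational distribution on pairs $(x,y)$ of questions, answers $a,b\in\{1,\dots,R\}$, and a rule that says which tuples $(x,y,a,b)$ win. A pair is \emph{asked} if it has positive probability. We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form. Its first item is the perfect projective, consistent and commuting strategy of \cite{JNVWY20}, restricted to an irreducible block.

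\begin{theorem}[\cite{JNVWY20}]
\label{thm:mip}
From a Turing machine one can compute a game with the following properties.
\begin{itemize}
\item If the machine halts, there are projective measurements $(P^x_a)_a$ and $(Q^y_b)_b$ on one finite dimensional space such that $P^x_a$ and $Q^y_b$ commute whenever $(x,y)$ is asked, and the correlation $\tau(P^x_aQ^y_b)$ wins with probability one.
\item Otherwise, every finite dimensional entangled strategy wins with probability at most $\frac12$.
\end{itemize}
\end{theorem}

A projector system prescribes the ranks, and those of a perfect strategy are not known in advance. We get around this by mixing in classical strategies. A \emph{multiple} of a system is obtained by multiplying $n$ and all ranks by the same positive integer.

\begin{lemma}
\label{lem:halting}
From a Turing machine one can compute a rational $\delta>0$ and a finite list of projector systems with coefficients in $\{0,\pm1\}$ such that the following holds. If the machine halts, some multiple of a listed system has a solution. If it does not halt, no multiple of a listed system has a $\delta$-solution.
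\end{lemma}
\begin{proof}
For the game of Theorem \ref{thm:mip}, take unknown projectors $P^x_a$ and $Q^y_b$, and further projectors $E^{xy}_{ab}$ for each asked pair. Impose
\begin{equation}
\begin{aligned}
\sum_aP^x_a&=\1,&\qquad\sum_bE^{xy}_{ab}&=P^x_a,\\
\sum_bQ^y_b&=\1,&\qquad\sum_aE^{xy}_{ab}&=Q^y_b .
\end{aligned}
\label{eq:game}
\end{equation}
Let $\cT$ be the set of vectors $t=(t^x_a,t^y_b,t^{xy}_{ab})$ of normalized traces of finite dimensional solutions. Its elements are rational, and direct sums show that it is closed under rational convex combinations. It lies in the affine space $\cV$ of real numbers that satisfy \eqref{eq:game}. Let $\omega(t)$ be the winning probability computed from the numbers $t^{xy}_{ab}$. Let $t^0\in\cV$ be the uniform vector, with entries $1/R$ and $1/R^2$. We measure distances in $\cV$ by the maximum norm.

\begin{claim}
One can compute a rational $\nu>0$ such that $\cT$ contains every rational point of $\cV$ within distance $\nu$ of $t^0$.
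\end{claim}

To see this, write the point as $t^0+h$. On the set of deterministic assignments $(a_x),(b_y)$ of answers to questions, consider the function
\begin{multline*}
1+R\sum_xh^x_{a_x}+R\sum_yh^y_{b_y}\\
+\sum_{(x,y)\text{ asked}}\big(R^2h^{xy}_{a_xb_y}-Rh^x_{a_x}-Rh^y_{b_y}\big).
\end{multline*}
It is non-negative if $1/\nu$ is at least $3R^2$ times the total number of questions and asked pairs. Each summand has mean zero in each of its arguments. Hence the function is a probability density with respect to the uniform distribution, and its marginals are $t^0+h$. As the density is rational, it is realized by diagonal projectors. This proves the claim.

Compute a finite set of rational points that is $\nu/4$-dense in the polytope of non-negative points of $\cV$. Keep the points $t$ with $\omega(t)\ge\frac34$. For each of them, list the system \eqref{eq:game} with $n$ a common denominator of $t$ and with ranks $nt$. Since $t\in\cV$, the scalars $\mu_i$ are those required by \eqref{eq:game}.

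Suppose that the machine halts. Setting $E^{xy}_{ab}=P^x_aQ^y_b$ gives $t^*\in\cT$ with $\omega(t^*)=1$. Some point $t$ of the dense set is within $\nu/4$ of $\frac34t^*+\frac14t^0$. Then $t=\frac34t^*+\frac14t'$, where $t'\in\cT$ by the claim. So $t\in\cT$ and $\omega(t)\ge\frac34$. The system of $t$ is on the list, and one of its multiples has a solution.

Conversely, take a $\delta$-solution of a multiple of the system of a kept point $t$. Products of two projectors have non-negative trace, so
\[
\tau\Big(\sum_{b'}E^{xy}_{ab'}\sum_{a'}E^{xy}_{a'b}\Big)\ge\tau(E^{xy}_{ab})=t^{xy}_{ab}.
\]
Hence $\tau(P^x_aQ^y_b)\ge t^{xy}_{ab}-2R\delta$. It remains to turn the projectors into measurements. Let $F_x=f(\sum_aP^x_a)$ with $f(\xi)=\max(\xi,1)^{-1/2}$. Then $0\le F_x\le\1$ and $\|F_x-\1\|_\tau\le\delta$. The positive operators $F_xP^x_aF_x$ sum to at most $\1$ and are within $2\delta$ of $P^x_a$ in $\tau$-norm. Complete them to a measurement by adding the remainder to one outcome, and treat the $Q^y_b$ in the same way.

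Let the players use these measurements on a maximally entangled state, with those of the second player transposed. They win with probability at least $\frac34-6R^3\delta$. For $\delta=1/(25R^3)$ this exceeds $\frac12$, so the machine halts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Apply Lemma \ref{lem:system} to each system on the list of Lemma \ref{lem:halting}. The bound in part ii) does not depend on $n$. We can therefore compute one $\ve>0$ such that, for every $k$, the $\ve$-compatibility of $\lambda^{(k)}$ yields a $\delta$-solution of the $k$-th multiple. If the machine halts, the supposed algorithm accepts at least one of the resulting pairs $(\lambda,\ve)$. If the machine does not halt, it rejects all of them. Running it on all pairs in parallel decides the halting problem.
\end{proof}

\subsection{Two qubits}
Finally, we compress a whole array into the three matrices of the tetrahedral Horn problem. The eigenspaces of $H_1$ and $H_2$ will label the rows and the columns, and $H_3$ will carry the entries.

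\begin{lemma}
\label{lem:tetra}
From a projector system with rational coefficients and $n$ given in unary, one can compute in polynomial time an instance of the tetrahedral Horn problem, with rational characteristic polynomials, such that the following holds for every $k$. The $k$-th multiple of the system has a solution if and only if the instance is solvable with all multiplicities multiplied by $k$.
\end{lemma}
\begin{proof}
We start from the array \eqref{eq:fill}. By the proof of Lemma \ref{lem:system} with $\eta=0$, the system is solvable if and only if there is an array whose entries are the prescribed multiples of projectors of the prescribed ranks, and whose rows and columns sum to the prescribed scalars. Delete the rows and columns that are identically zero.

\emph{Step 1: ranks instead of spectra.} Let the position $(a,c)$ be meant for a non-zero entry $\gamma P$ of rank $r$. Set it to zero, and add a row $a^*$ and a column $c^*$, each with prescribed sum $\gamma\1$. Allow positive semidefinite entries at $(a,c^*)$, $(a^*,c^*)$ and $(a^*,c)$, of rank at most $r$, $n-r$ and $r$ respectively.

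If $X+X'=\gamma\1$ with $\rank X\le r$ and $\rank X'\le n-r$, the kernels of $X$ and $X'$ are complementary. Hence $X=\gamma P$ for a projector $P$ of rank $r$. The three new entries are therefore $\gamma P$, $\gamma(\1-P)$ and $\gamma P$.

Do this for every non-zero entry of the original array and renumber. We reach an equivalent problem of the form
\begin{equation}
\begin{gathered}
X_{ac}\ge0,\qquad\rank X_{ac}\le r_{ac},\\
\sum_{c=1}^qX_{ac}=y_a\1,\qquad\sum_{a=1}^pX_{ac}=y'_c\1 .
\end{gathered}
\label{eq:ranks}
\end{equation}
The numbers $y_a,y'_c$ are positive rationals with $\sum_ay_a=\sum_cy'_c=:y$. Put $n_a=\sum_cr_{ac}$ and $n'_c=\sum_ar_{ac}$. If one of these is smaller than $n$, no multiple of the system has a solution, and we output an instance with inconsistent traces. So assume $n_a,n'_c\ge n$.

\emph{Step 2: the instance.} Let $\alpha_a=(q+1)a$. On $\bigoplus_{a,c}\CC^{r_{ac}}$, let $D_1$ and $D_2$ act on the summand $(a,c)$ as $\alpha_a$ and as $c$. For $H_1$, $H_2$ and $H_1-H_2$ we prescribe the spectra of $D_1$, $D_2$ and $D_1-D_2$. For $H_3$ we prescribe the eigenvalue $y$ with multiplicity $n$, and zero otherwise. Define
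\[
g(t)=1+\sum_a\frac{y_a}{t-\alpha_a},\qquad\tilde g(t)=1+\sum_c\frac{y'_c}{t-c}.
\]
For $H_1-H_3$ and $H_2-H_3$ we prescribe the characteristic polynomials
\begin{equation}
g(t)^n\prod_a(t-\alpha_a)^{n_a}\quad\text{and}\quad\tilde g(t)^n\prod_c(t-c)^{n'_c}.
\label{eq:charpoly}
\end{equation}
They are polynomials because $n_a,n'_c\ge n$, and they can be computed in polynomial time. Passing to the $k$-th multiple of the system multiplies $n$ and all $r_{ac}$ by $k$ and leaves $y_a,y'_c$ unchanged. It thus multiplies all multiplicities by $k$, and it suffices to prove the equivalence for $k=1$.

\emph{Step 3: from arrays to tetrahedra.} Given a solution of \eqref{eq:ranks}, write $X_{ac}=T_{ac}^\dagger T_{ac}$ with $T_{ac}:\CC^n\to\CC^{r_{ac}}$, and stack these maps into one map $T$. Take $H_1=D_1$, $H_2=D_2$ and $H_3=TT^\dagger$. Since $T^\dagger T=y\1$, the spectrum of $H_3$ is as prescribed. Moreover,
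\begin{align*}
\frac{\det(t-H_1+H_3)}{\det(t-D_1)}&=\det\big(\1+T^\dagger(t-D_1)^{-1}T\big)\\
&=g(t)^n .
\end{align*}
This gives the first polynomial in \eqref{eq:charpoly}. The second follows in the same way.

\emph{Step 4: from tetrahedra to arrays.} Let $H_1,H_2,H_3$ solve the instance. We first show that $H_1$ and $H_2$ commute. The eigenvalues $\alpha_a-c$ of $W=H_1-H_2$ form one cluster for each $a$, and the clusters are at least $2$ apart. Let $\Pi'_a$ be their spectral projectors, and let $\Pi_a$ project on the eigenspace of $H_1$ for $\alpha_a$. Both have rank $n_a$. The number
\[
2\tr WH_1=\tr W^2+\tr H_1^2-\tr H_2^2
\]
depends only on the spectra. Evaluating it on $D_1$ and $D_2$ shows that $\tr WH_1=\sum_a\alpha_a\tr W\Pi'_a$. With $\Pi_{\ge a}=\sum_{b\ge a}\Pi_b$, and likewise for $\Pi'$, we get
\[
0=(q+1)\sum_{a\ge2}\tr W(\Pi'_{\ge a}-\Pi_{\ge a}).
\]
By Lemma \ref{lem:kyfan}, $\Pi_a=\Pi'_a$ for all $a$. After a change of basis we therefore have $H_1=D_1$ and $H_2=D_2$.

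Since $H_3\ge0$ has rank $n$, we can write $H_3=TT^\dagger$ with $T$ defined on $\CC^n$. Let $T_{ac}$ be the components of $T$ and put $X_{ac}=T_{ac}^\dagger T_{ac}$. These matrices are positive semidefinite and have rank at most $r_{ac}$. It remains to compute the row sums $Y_a=\sum_cX_{ac}$ and the column sums.

As all $y_a$ are positive, $g$ has $p$ distinct real roots: one below $\alpha_1$ and one between any two consecutive poles. By \eqref{eq:charpoly}, each root $\zeta$ is an eigenvalue of $D_1-TT^\dagger$ with multiplicity $n$. An eigenvector $v$ satisfies $v=-(\zeta-D_1)^{-1}TT^\dagger v$. Thus $v\mapsto T^\dagger v$ maps the eigenspace injectively into the kernel of the $n\times n$ matrix
\[
\1+T^\dagger(\zeta-D_1)^{-1}T=\1+\sum_a\frac{Y_a}{\zeta-\alpha_a}.
\]
This matrix must vanish. Subtracting $g(\zeta)\1=0$ gives
\[
\sum_a\frac{Y_a-y_a\1}{\zeta-\alpha_a}=0
\]
for each of the $p$ roots. The Cauchy matrix $\big(1/(\zeta-\alpha_a)\big)_{\zeta,a}$ is invertible, so $Y_a=y_a\1$. The same argument with $H_2-H_3$ gives the column sums. Hence \eqref{eq:ranks} has a solution.
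\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horn}]
Membership in $\ER$ follows as in Theorem \ref{thm:main}. The proof of that theorem shows that solvability of projector systems with $n=2$ is $\ER$-hard. By Lemma \ref{lem:halting}, it is undecidable whether some multiple of a system is solvable. Lemma \ref{lem:tetra} transfers both facts to the tetrahedral Horn problem.

For the marginal problem, consider the $2\times2$ array
\[
\begin{pmatrix}H_2-H_1&H_1\\H_3-H_2&0\end{pmatrix}.
\]
Its row sums are $H_2$ and $H_3-H_2$, its column sums are $H_3-H_1$ and $H_1$, and its total is $H_3$. Prescribing the spectra \eqref{eq:six} is therefore an array problem with $p=q=2$. If the traces are inconsistent, output a profile with $A$, $B$ and $C$ pure and $ABC$ maximally mixed; no $\lambda^{(k)}$ is then compatible. Otherwise, normalization and the shifts in \eqref{eq:block} keep the characteristic polynomials rational. By \eqref{eq:block} and Lemma \ref{lem:array} with $\ve=0$, the resulting profile $\lambda$ is compatible if and only if the instance is solvable. Multiplying the multiplicities by $k$ turns $\lambda$ into $\lambda^{(k)}$.
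\end{proof}

\section{Conclusion}
We have classified the spectral marginal problem for all families that contain the single parties and the total system. Without overlaps its solutions form a polytope. With one overlap they reproduce every compact semialgebraic set, the decision problem is $\ER$-complete, and its dimension-free form is undecidable. By \cite{CSW18}, the same geometry occurs in the region where the recoupling coefficients of the symmetric group decay at most polynomially.

Two cases are not covered. Our arguments use the spectra of single parties and of the total system, so they leave open the family $\{AB,BC\}$ on its own. We also do not know whether the tetrahedral Horn problem remains $\ER$-hard when the eigenvalues themselves, and not only the characteristic polynomials, have to be rational.

\end{document}
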